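# What Survives Averaging: Sharp Accuracy Thresholds for Federated Minimax Optimization with PL Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of federated minimax optimization increasingly replace strong concavity by the Polyak–Łojasiewicz (PL) condition. Strong concavity passes from the workers to their average, but the PL condition does not. We determine which accuracies remain attainable when only the workers are PL. Let $\kappa$ be their condition number and let $\zeta$ bound their gradient heterogeneity. For stationarity of the primal function, the threshold is exactly $\zeta\sqrt{\kappa^2-1}$. Every coarser accuracy is reached at polynomial cost by a method that never averages the dual variable. Every finer accuracy requires exponentially many queries, even for two workers and any $\kappa>1$. Under uniform heterogeneity, the threshold for stationarity of the game is $\Theta(\zeta\sqrt\kappa)$. It becomes $\Theta(\zeta\sqrt{\min\{N,\kappa\}})$ for $N$ two-sided PL workers. In particular, the usual translation between the two stationarity measures is impossible. All lower bounds are unconditional and cover randomized algorithms.

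## 1. Introduction

Federated compositional minimax optimization covers tasks such as deep AUC maximization on distributed data. Its first analyses assumed strong concavity in the dual variable (Zhang et al., 2023; 2024). Zhang, Souvenir and Gao (2026) relaxed this to the nonconvex–PL (NC-PL) setting. Their smoothed method, LS²MC-GDA, finds an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of the game. A second stage translates it into an $\epsilon$-stationary point of the primal function.

The PL condition enters that paper in two forms. Its problem setup describes each worker's loss as NC-PL. Its Assumption 3.3, which the proofs use, concerns the average loss. For strong concavity, the first form implies the second. For the PL condition it does not, and only the first form is a property of a worker's own model and data. This raises a question:

**If each worker is PL, to what accuracy can the federated minimax problem be solved?**

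A counterexample to closure under averaging does not settle this. An algorithm can query the workers separately and exploit their individual PL inequalities. We show that doing so succeeds down to an explicit threshold, below which no efficient algorithm exists.

Our contributions are the following.

- We find the exact threshold $\zeta\sqrt{\kappa^2-1}$ for primal stationarity. Its order is unchanged when the workers have unique maximizers and differ only by a linear function.
- We show that game stationarity has the smaller threshold $\Theta(\zeta\sqrt\kappa)$. Between the two thresholds, smoothing succeeds and every efficient translation fails.
- For two-sided PL (PL-PL) workers, we show that the threshold grows as $\sqrt N$ until $N$ reaches $\kappa$.

*Table 1.* Thresholds for $\epsilon$. Here $c>0$ is an absolute constant. The last three lower bounds require $\kappa$ to exceed an absolute constant.

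| Workers | Heterogeneity bound | Stationarity | Tractable above | Intractable below |
|---|---|---|---|---|
| NC-PL | at best responses | primal | $\zeta\sqrt{\kappa^2-1}$ | $\zeta\sqrt{\kappa^2-1}$ |
| NC-PL | uniform | primal | $\zeta\sqrt{\kappa^2-1}$ | $c\zeta\kappa$ |
| NC-PL | uniform | $(\epsilon,\epsilon)$ or $(\epsilon,\epsilon/\sqrt\kappa)$ | $\zeta\sqrt{2\kappa-2}$ | $c\zeta\sqrt\kappa$ |
| PL-PL | uniform | $(\epsilon,\epsilon)$ | $\zeta\sqrt{\min\{N,2\kappa-2\}}$ | $c\zeta\sqrt{\min\{N,\kappa\}}$ |

## 2. Related Work

**Federated Minimax Optimization.** Sharma et al. (2022), Wu et al. (2023) and Shen et al. (2024) give NC-PL guarantees with a shared dual variable. They impose the PL condition on the global loss, so every accuracy is attainable. Our results concern the per-worker hypothesis and do not contradict theirs. Reisizadeh et al. (2020) keep dual variables local, because each worker in their objective has its own adversary. We use such an objective as a relaxation of the shared-dual problem and solve it by multi-step ascent (Nouiehed et al., 2019). Smoothing and the translation between stationarity measures come from J. Zhang et al. (2020) and Yang et al. (2022).

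**Lower Bounds.** Under the global PL condition, Pan and Li (2026) prove a deterministic lower bound of order $\kappa/\epsilon^2$. Our exponential bounds draw on three earlier ideas.

1. Hiding a bump in high dimension is classical (Nemirovski and Yudin, 1983).
2. Hiding a fixed point at the end of a tube is due to Hirsch et al. (1989), with a Euclidean version by Rubinstein (2016).
3. Bernasconi and Castiglioni (2026) built gates for min-max problems from embedded hard instances and a range of regularizers that cancels feedback.

The third work extends the hardness result of Daskalakis et al. (2021) to product constraints, and Bernasconi et al. (2026) obtain an exponential query bound. We need accuracy, smoothness and range all to be dimension-free in the Euclidean norm. We therefore adapt these gates and prove the required version in full.

## 3. Federated Minimax Optimization with PL Workers

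### 3.1. Problem Setup

We consider

$$\min_x\ \mathcal L(x),\qquad \mathcal L(x)=\max_y f(x,y),\qquad f=\frac1N\sum_{n=1}^N f_n, \tag{1}$$

over Euclidean spaces. The multi-level problem of Zhang, Souvenir and Gao is the case $f_n(x,y)=f^{(n)}(G(x),y)$, where $G$ averages the workers' inner compositions. Our lower bounds hold already when $G$ is the identity.

**Assumption 3.1. [Smoothness]** Each $\nabla f_n$ is $\ell$-Lipschitz in $(x,y)$. The maximum in (1) is attained, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption 3.2. [PL workers]** Each $\mathcal L_n(x)=\max_yf_n(x,y)$ is attained, and $\|\nabla_yf_n\|^2\ge2\mu(\mathcal L_n-f_n)$. We put $\kappa=\ell/\mu\ge1$.

The workers are *two-sided PL* if, in addition, each $f_n(\cdot,y)$ attains its minimum and $\|\nabla_xf_n\|^2\ge2\mu(f_n-\min_xf_n)$.

**Assumption 3.3. [Heterogeneity at best responses]** Whenever $y$ maximizes $f(x,\cdot)$, we have $\frac1N\sum_n\|\nabla_yf_n(x,y)\|^2\le\zeta^2$.

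**Assumption 3.4. [Uniform heterogeneity]** Everywhere, $\frac1N\sum_n\|\nabla f_n-\nabla f\|^2\le\zeta^2$.

Assumption 3.4 implies Assumption 3.3. We write $D_0=\max_n\|\nabla f_n(0,0)\|^2/(2\mu)$, which bounds the workers' initial gaps.

**Definition 3.5. [Stationarity measures]** A pair is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla_xf\|\le\epsilon_1$ and $\|\nabla_yf\|\le\epsilon_2$. A point $x$ is $\epsilon$-stationary if $\operatorname{dist}(0,\partial\mathcal L(x))\le\epsilon$. We use the Clarke subdifferential because the weakly convex function $\mathcal L$ need not be differentiable.

A query returns the exact values and gradients of all workers at one point. A task is *intractable* if, for some $c'>0$ and every large $d$, there is a random instance with these properties:

- Its dimension is polynomial in $d$, while $\Delta$ and $D_0$ are bounded independently of $d$.
- Every algorithm making at most $e^{c'd}$ queries succeeds with probability at most $e^{-c'd}$.

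### 3.2. Revisiting the Global PL Assumption

One might look for a subclass of PL functions that is closed under averaging. Any such class that is invariant under rigid motions contains only concave functions.

**Proposition 3.6.** *If $\varphi$ is differentiable and not concave, then for some $y_0$ the average of $\varphi(y)$ and $\varphi(2y_0-y)$ has a critical point that is not a global maximizer.*

*Proof.* Midpoint concavity fails, so $\varphi(y_1)+\varphi(2y_0-y_1)>2\varphi(y_0)$ for some $y_0,y_1$. By symmetry, $y_0$ is critical for the average. ∎

We therefore maximize before averaging, and work with

$$\bar{\mathcal L}=\frac1N\sum_n\mathcal L_n. \tag{2}$$

### 3.3. Private-Dual Gradient Descent Ascent

**Algorithm 1** (PD-GDA). Given a tolerance $\gamma>0$, start from $x=0$ and $y_n=0$, and repeat:

1. Each worker applies $y_n\leftarrow y_n+\nabla_yf_n(x,y_n)/\ell$ until $\|\nabla_yf_n(x,y_n)\|\le\gamma/(4\kappa)$.
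2. The server forms $p=\frac1N\sum_n\nabla_xf_n(x,y_n)$.
3. If $\|p\|\le3\gamma/4$, return $x$. Otherwise set $x\leftarrow x-\frac{\gamma}{4\kappa\ell}\frac{p}{\|p\|}$.

In the multi-level case, an iteration takes three exchanges. They average the inner values, the outer gradients, and the Jacobian-vector products.

**Theorem 3.7.** *Under Assumptions 3.1–3.3, Algorithm 1 returns a $(\zeta\sqrt{\kappa^2-1}+\gamma)$-stationary point within*

$$1+\frac{16\kappa\ell\Delta+8\kappa^2\zeta^2}{\gamma^2}$$

*iterations. Each worker takes at most $\lceil\kappa\log(1+32\kappa^2\ell D_0/\gamma^2)\rceil$ ascent steps in the first iteration, and at most $4\kappa$ in each later one.*

Although Algorithm 1 ignores the requirement that the dual variable be shared, its accuracy is optimal, including the constant.

**Theorem 3.8.** *Let $\kappa>1$, $\zeta>0$ and $\epsilon<\zeta\sqrt{\kappa^2-1}$. Under Assumptions 3.1–3.3, finding an $\epsilon$-stationary point is intractable, already for $N=2$.*

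**Proof Sketch.** Joint smoothness bounds the changes in the primal and dual gradients together. The PL condition forces part of that change into the dual gradient, leaving the factor $\sqrt{\kappa^2-1}$ (Appendix A). For the lower bound, we connect two pairs of quadratic workers that have the same $\mathcal L_n$. The first pair is visible. The second attains the worst-case error and is hidden. A slow rotation of the best responses joins them with arbitrarily little loss in $\ell$, $\mu$ and $\zeta$ (Appendix B).

### 3.4. Smoothed Variant

Let $z$ be the output of Algorithm 1. The smoothed loss $f(x,y)+\ell\|x-z\|^2$ is strongly convex in $x$. Run Algorithm 1 again on its negative, treated as a single worker, with the roles of $x$ and $y$ exchanged. Start from $(z,0)$ and return the final pair.

**Theorem 3.9.** *Under Assumptions 3.1, 3.2 and 3.4, this procedure returns an $(\epsilon_1,\gamma)$-stationary pair with*

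$$\epsilon_1=\sqrt{2(\kappa-1)(\zeta^2+\gamma^2)}+5\gamma .$$

*For two-sided PL workers, running Algorithm 1 on the first worker alone gives an $(\epsilon,\epsilon)$-stationary pair with $\epsilon=\zeta\sqrt N+\gamma$. Both query counts are dimension-free and polynomial in $\kappa$, $\zeta/\gamma$ and $\ell(\Delta+D_0)/\gamma^2$.*

**Theorem 3.10.** *There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $\zeta>0$, the following tasks are intractable under Assumptions 3.1, 3.2 and 3.4:*

*(a) finding a $c\zeta\kappa$-stationary point;*

*(b) finding an $(\epsilon,\epsilon)$-stationary pair with $\epsilon=c\zeta\sqrt\kappa$;*

*(c) for any $N\ge2$ two-sided PL workers, finding an $(\epsilon,\epsilon)$-stationary pair with $\epsilon=c\zeta\sqrt{\min\{N,\kappa\}}$.*

*Parts (a) and (b) hold for two workers that have unique maximizers and differ by a linear function.*

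*Remark 3.11.* Take $\epsilon=2\zeta\sqrt\kappa$. An $(\epsilon,\epsilon/\sqrt\kappa)$-stationary pair can then be found at polynomial cost, while finding a $(c\sqrt\kappa\,\epsilon/2)$-stationary point is intractable. Every efficient translation between the measures thus loses a factor of order $\sqrt\kappa$.

**Technical Challenges.** Part (a) hides a global maximizer. That does not suffice for (b) and (c), where any stationary point of the game is an acceptable answer. We need a bounded perturbation of $\frac12\|x\|^2-\frac12\|y\|^2$ whose approximate stationary points are all hidden (Appendix C). We then give each worker a direction in which the perturbation disappears, which makes that worker PL. Following this direction must not create an easy stationary point of the average (Appendix D).

## 4. Conclusion

When the PL condition holds only for individual workers, heterogeneity sets a limit on the accuracy that can be reached efficiently. We determined this limit exactly for primal stationarity under Assumption 3.3, and up to constants in the other three settings of Table 1. The exact constants in those settings remain open. Our upper bounds use exact gradients, and we have not optimized their cost. The lower bounds also apply to stochastic problems, which include the noiseless case.

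## A. Appendix: Upper Bounds

### A.1. Useful Lemmas

We use the error bound of Karimi et al. (2016): for a smooth $\mu$-PL function $\varphi$, the distance from $y$ to the solution set is at most $\|\nabla\varphi(y)\|/\mu$.

**Lemma A.1.** *Under Assumptions 3.1–3.2, each $\mathcal L_n$ is $C^1$, and*

$$-\tfrac\ell2\|x'-x\|^2\le\bar{\mathcal L}(x')-\bar{\mathcal L}(x)-\langle\nabla\bar{\mathcal L}(x),x'-x\rangle\le\kappa\ell\|x'-x\|^2. \tag{3}$$

*For any $(x,y)$, put $g_n=\nabla_yf_n(x,y)$ and $s^2=\frac1N\sum_n\|g_n\|^2$. Then*

$$\|\nabla_xf_n(x,y)-\nabla\mathcal L_n(x)\|\le\sqrt{\kappa^2-1}\,\|g_n\|, \tag{4}$$

$$\bar{\mathcal L}(x')\ge\bar{\mathcal L}(x)+\langle\nabla_xf(x,y),x'-x\rangle-\tfrac\ell2\|x'-x\|^2-\frac{(\kappa-1)s^2}{2\ell}. \tag{5}$$

*Proof.* Let $y_n$ maximize $f_n(x,\cdot)$. Since $\|\nabla_yf_n(x',y_n)\|\le\ell\|x'-x\|$, the PL inequality gives

$$0\le\mathcal L_n(x')-f_n(x',y_n)\le\tfrac{\kappa\ell}2\|x'-x\|^2 .$$

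Together with smoothness, this proves $\nabla\mathcal L_n(x)=\nabla_xf_n(x,y_n)$ and (3). A differentiable weakly convex function is $C^1$.

Now choose $y_n$ nearest to $y$. Joint smoothness and the error bound give

$$\|\nabla_xf_n(x,y)-\nabla\mathcal L_n(x)\|^2+\|g_n\|^2\le\ell^2\|y-y_n\|^2\le\kappa^2\|g_n\|^2,$$

which is (4). Finally,

$$\mathcal L_n(x')\ge f_n(x',y+g_n/\ell)\ge f_n(x,y)+\langle\nabla_xf_n(x,y),x'-x\rangle-\tfrac\ell2\|x'-x\|^2+\frac{\|g_n\|^2}{2\ell}.$$

Insert $f_n(x,y)\ge\mathcal L_n(x)-\|g_n\|^2/(2\mu)$ and average to get (5). ∎

**Lemma A.2.** *Under Assumptions 3.1–3.3, $0\le\bar{\mathcal L}-\mathcal L\le\zeta^2/(2\mu)$. Every element of $\partial\mathcal L(x)$ lies within $\zeta\sqrt{\kappa^2-1}$ of $\nabla\bar{\mathcal L}(x)$.*

*Proof.* Let $y$ maximize $f(x,\cdot)$. Averaging the PL inequalities at $(x,y)$ gives the first claim. If $\mathcal L$ is differentiable at $x$, then $\nabla\mathcal L(x)=\nabla_xf(x,y)$, and averaging (4) gives the second. In general, $\partial\mathcal L(x)$ is the convex hull of limits of nearby gradients, and $\nabla\bar{\mathcal L}$ is continuous. ∎

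### A.2. Proof of Theorem 3.7

By (4), $\|p-\nabla\bar{\mathcal L}(x)\|\le\gamma/4$. The output therefore has $\|\nabla\bar{\mathcal L}(x)\|\le\gamma$, and Lemma A.2 gives the stated accuracy.

By (3), every primal step decreases $\bar{\mathcal L}$ by at least

$$\frac{\gamma}{4\kappa\ell}\cdot\frac\gamma2-\kappa\ell\Big(\frac{\gamma}{4\kappa\ell}\Big)^2=\frac{\gamma^2}{16\kappa\ell}.$$

The total decrease is at most $\Delta+\zeta^2/(2\mu)$, which bounds the number of iterations.

Put $\gamma'=\gamma/(4\kappa)$. After a primal step, each dual gradient has norm at most $2\gamma'$, so each dual gap is at most $2\gamma'^2/\mu$. Each ascent step gains at least $\gamma'^2/(2\ell)$, so at most $4\kappa$ steps occur. In the first iteration, the gap starts at most at $D_0$ and contracts by $1-1/\kappa$ per step. Ascent has stopped once the gap is at most $\gamma'^2/(2\ell)$. ∎

### A.3. Proof of Theorem 3.9

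The negated smoothed loss is $3\ell$-smooth and $\ell$-strongly concave in $x$. Its maximum over $x$ is at least $-\mathcal L(z)$. Its initial gaps are at most $\max_n\|\nabla f_n(z,0)\|^2/(2\mu)$, and $\|z\|$ is at most the total length of the earlier steps. Theorem 3.7, applied with zero heterogeneity, thus gives a polynomial query count.

The final pair satisfies $\|\nabla_yf\|\le\gamma$ and $\|\nabla_xf-2\ell(z-x)\|\le\gamma$. By Assumption 3.4, $s^2\le\zeta^2+\gamma^2$. Put $r=\|x-z\|$. Inequalities (5) and (3) give

$$\bar{\mathcal L}(z)\ge\bar{\mathcal L}(x)+\tfrac32\ell r^2-\gamma r-\frac{(\kappa-1)s^2}{2\ell},\qquad \bar{\mathcal L}(x)\ge\bar{\mathcal L}(z)-\gamma r-\tfrac\ell2r^2 .$$

Adding them yields $\ell r\le2\gamma+s\sqrt{(\kappa-1)/2}$. The first claim follows from $\|\nabla_xf\|\le2\ell r+\gamma$.

For two-sided PL workers, $\mathcal L_1(0)-\inf\mathcal L_1\le\mathcal L_1(0)-\min_xf_1(x,0)\le D_0$. Algorithm 1 on $f_1$ therefore stops with both partial gradients of $f_1$ at most $\gamma$. Assumption 3.4 gives $\|\nabla f-\nabla f_1\|\le\zeta\sqrt N$. ∎

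## B. Appendix: The Exact Lower Bound

From now on, $\chi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Lemma B.1.** *Let an instance depend on a uniformly random unit vector $u\in\mathbb R^d$, and fix $c_0>0$. Suppose that:*

- *its oracle agrees with an oracle independent of $u$ whenever a designated block $v$ of the query has $|\langle v,u\rangle|\le c_0\|v\|$;*
- *every correct output $x$ has $|\langle x,u\rangle|>c_0\|x\|$.*

*Then an algorithm with $q$ queries succeeds with probability at most $2(q+1)e^{-c_0^2d/2}$.*

*Proof.* Run the algorithm on the oracle independent of $u$. Apply the spherical cap bound $\Pr(|\langle v,u\rangle|>c_0\|v\|)\le2e^{-c_0^2d/2}$ to its queries and its output. If none of these events occurs, the true run is identical and fails. ∎

### Proof of Theorem 3.8

**Step I. Construction.** Choose $\mu<\mu_1<\ell_1<\ell$ and $\zeta_1<\zeta$ so that, with $\kappa_1=\ell_1/\mu_1$ and $\lambda=\sqrt{\kappa_1^2-1}$, we have $\lambda\zeta_1>\epsilon$. Put $a=\zeta_1/\mu_1$. Choose $\tau>0$ with

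$$3\lambda\tau\le a,\qquad \lambda\zeta_1-\mu_1\tau(2\lambda^2+1)>\epsilon . \tag{6}$$

Set $X=2\kappa\zeta/(\kappa_1\ell_1)$ and $r_0=1+(1+\lambda)X$. For a small $\nu\in(0,1)$, set $r_1=r_0e^{1/\nu}$.

The primal variable is $x\in\mathbb R^d$. The dual variable is $y=(w,v)\in\mathbb R^{d+1}\times\mathbb R^d$. We view $\mathbb R^d$ inside $\mathbb R^{d+1}$, with unit normal $e$. For a uniformly random unit vector $u\in\mathbb R^d$, define

$$t=\langle u,x\rangle,\qquad r=\|(x,w,v-2r_1u)\|,\qquad \theta=\tfrac\pi2\big[1-\chi(\nu\log(r/r_0))\big].$$

Thus $\theta=\pi/2$ for $r\le r_0$, and $\theta=0$ for $r\ge r_1$. Put

$$W=\lambda\big(x-(1-\cos\theta)tu\big),\qquad \psi=a-\lambda(2\tau-t)\sin\theta,\qquad W_\pm=W\pm\psi e,$$

$$f_\pm=\frac{\kappa_1\ell_1}2\|x\|^2-\frac{\mu_1}2\|w-W_\pm\|^2 .$$

**Step II. Verification of the assumptions.** In this step, $C$ denotes constants independent of $d$ and $\nu$.

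With $\theta$ frozen, $W_\pm$ is affine in $x$. Its linear part is $\lambda R$ for a linear isometry $R$. The Hessian of $f_\pm$ in $(x,w)$ is then

$$\mu_1\begin{pmatrix}I&\lambda R^\top\\ \lambda R&-I\end{pmatrix},$$

whose norm is $\mu_1\sqrt{1+\lambda^2}=\ell_1$.

Where $\theta$ varies, $r\ge1$. There the first two $\theta$-derivatives of $f_\pm$ are bounded by $Cr^2$, and the mixed derivative in $\theta$ and $(x,w)$ by $Cr$. Also $\|\nabla\theta\|\le C\nu/r$ and $\|\nabla^2\theta\|\le C\nu/r^2$. The chain rule gives $\|\nabla^2f_\pm\|\le\ell_1+C\nu$. Likewise, $\|\partial_\theta W_\pm\|\le Cr$ gives

$$(1-C\nu)\mu_1\|w-W_\pm\|\le\|\nabla_yf_\pm\|\le(1+C\nu)\mu_1\|w-W_\pm\|. \tag{7}$$

Taking $v=0$ makes $\theta=0$, so $\mathcal L_\pm(x)=\frac{\kappa_1\ell_1}2\|x\|^2$ is attained. By (7), the workers are PL with constant $(1-C\nu)^2\mu_1$.

Their average is $f=\frac{\kappa_1\ell_1}2\|x\|^2-\frac{\mu_1}2E$, where

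$$E=\tfrac12\sum_\pm\|w-W_\pm\|^2=\|w-W\|^2+\psi^2 .$$

For fixed $x$, we have $E\ge a^2$ outside a compact set, and the value $a^2$ is attained. So $E$ has a minimum, which is at most $a^2$. By (7), the heterogeneity at best responses is at most $(1+C\nu)\zeta_1$.

Assumptions 3.1–3.3 therefore hold for small $\nu$, with $\Delta$ and $D_0$ independent of $d$.

**Step III. Location of the stationary points.** By Lemma A.2, an $\epsilon$-stationary point has $\kappa_1\ell_1\|x\|<2\kappa\zeta$, that is, $\|x\|<X$.

Consider the open set where $\|x\|<X$ and $|t|<\tau$. On it, $\psi\ge a-\lambda(2\tau-t)>0$. The choice $v=2r_1u$, $w=\lambda(x-tu)$ has $r\le r_0$. It gives $w=W$ and equality in the bound on $\psi$, so it minimizes $E$. Hence

$$\mathcal L(x)=\frac{\kappa_1\ell_1}2\|x\|^2-\frac{\mu_1}2\big(a-\lambda(2\tau-t)\big)^2,\qquad \langle\nabla\mathcal L(x),u\rangle=\mu_1t-\lambda\zeta_1+2\mu_1\lambda^2\tau .$$

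By (6), this gradient has norm greater than $\epsilon$. Every correct output therefore has $|\langle x,u\rangle|>(\tau/X)\|x\|$.

The oracle agrees with the one for $\theta\equiv0$, which is independent of $u$, unless $\|v-2r_1u\|<r_1$. That condition forces $\langle v,u\rangle>\|v\|/2$. Lemma B.1 completes the proof. ∎

## C. Appendix: A Game with Hidden Stationary Points

From here on, $C$ and $c$ denote positive absolute constants whose values may change.

**Lemma C.1.** *There is an absolute $\delta\in(0,1)$ and, for every large $d$, a random smooth map $T:\mathbb R^d\to\mathbb R^d$ with these properties.*

1. *$T(p)=0$ for $\|p\|\ge2$. Everywhere, $\|T(p)\|_\infty\le3/\sqrt d$ and $\|DT\|,\|D^2T\|\le C$.*
2. *If $\|p\|_\infty\le3/\sqrt d$, every entry of $DT(p)$ is at most $C/d$ in absolute value.*
3. *An algorithm making at most $e^{cd}$ queries to $(T,DT)$ queries a point with $\|p-T(p)\|<\delta$ with probability at most $e^{-cd}$.*

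*Proof.* **The curve.** Draw $u_1,\dots,u_J$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, where $J=\lceil e^{c_1d}\rceil$ and $c_1$ is small. By Hoeffding's inequality, $|\langle u_i,u_j\rangle|\le1/100$ for all $i\ne j$, except with probability $e^{-cd}$. On the exceptional event, set $T=0$.

Let $P(t)=tu_1$ for $t\le1$, and interpolate linearly between the values $P(j)=u_j$. Convolve $P$ with an even smooth probability density supported in $[-\frac14,\frac14]$. This gives a curve $\xi(t)=\sum_ja_j(t)u_j$ on $(-\infty,J-1]$, with bounded first three derivatives.

For all $t$ we have $\sum_jja_j(t)=t$. For $t\le\frac34$, $\xi(t)=tu_1$. For $t\ge\frac54$, the $a_j(t)$ form a probability vector supported on $|j-t|<\frac54$. We claim that, for an absolute $c_0\in(0,\frac12)$,

$$\|\xi(t)-\xi(s)\|\ge c_0\min\{|t-s|,1\}, \tag{8}$$

$$\|(1-\lambda)\xi(t)+\lambda\xi'(t)\|\ge c_0\qquad(t\ge\tfrac34,\ 0\le\lambda\le1). \tag{9}$$

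Each vector here involves at most six $u_j$, so its norm is at least half that of its coefficient vector.

For (8), let $s<t$. If $t\le6$, pair the coefficients with the weights $j$. If $t>6$ and $t-s\le4$, use the weights $j-t$. In both cases the relevant weights are bounded and the pairing equals $t-s$. In the remaining case, the two coefficient vectors have disjoint supports, and that of $\xi(t)$ has norm at least $1/\sqrt3$.

For (9), use the weights $j$ when $t\le\frac54$, and $1+j-t$ otherwise. The pairing is at least $\frac34$.

**The map.** Let $\rho(p)$ be the distance from $p$ to the curve, and take $\delta$ small. By (8), the parameters with $\|p-\xi(t)\|<4\delta$ lie in an interval of length at most $8\delta/c_0$. On it, $\frac12\|p-\xi(t)\|^2$ has second derivative at least $c_0^2/2$. So for $\rho<4\delta$ there is a unique nearest parameter $t(p)$. Where $t(p)<J-1$, it is smooth, $p-\xi\perp\xi'$, and

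$$\nabla t=\frac{\xi'}{\|\xi'\|^2-\langle p-\xi,\xi''\rangle},\qquad\nabla\rho^2=2(p-\xi). \tag{10}$$

Set $T=0$ for $\rho\ge3\delta$. Otherwise set $T=\lambda(\xi-\phi\xi')$, evaluated at $t(p)$, where

$$\phi=2\chi(\rho/\delta-1)-1,\qquad\lambda=\chi(3-\rho/\delta)\,\chi(2t+2)\,\chi(J-2-t).$$

Thus $T$ is a smooth function of $(t,\rho^2)$. For $t\ge-1$, the coordinates of $\xi,\xi',\xi''$ are bounded by $1/\sqrt d$, $2/\sqrt d$ and $C/\sqrt d$, respectively. With (10), this gives properties 1 and 2.

**Approximate fixed points.** If $\rho\ge3\delta$, then $\|p-T(p)\|=\|p\|\ge\rho$, because $\xi(0)=0$. Otherwise, suppose $t\le J-3$ and write

$$p-T(p)=(p-\xi)+V,\qquad V=(1-\lambda)\xi+\lambda\phi\xi' .$$

- If $\rho\le\delta$, then $V=-\xi'$ for $t\ge-\frac12$, and $V=((1-\lambda)t-\lambda)u_1$ for $t\le-\frac12$. In both cases $V$ is tangent to the curve and $\|V\|\ge c_0$.
- If $\rho\ge\delta$ and either $\rho\le2\delta$ or $t\le\frac34$, then $V$ is tangent, so $\|p-T(p)\|\ge\rho$.
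- In the remaining case, $\phi=1$, and (9) gives $\|p-T(p)\|\ge c_0-3\delta$.

Hence $\|p-T(p)\|<\delta$ requires $\rho<3\delta$ and $t(p)>J-3$.

**Queries.** Call the $i$-th query *lucky* if $\|p\|\le2$ and $\langle p,u_j\rangle\ge\frac15$ for some $j>3i$. If $\rho\le3\delta$ and $t\ge\frac54$, some $a_j(t)$ with $j>t-\frac54$ is at least $\frac13$. For this $j$, $\langle p,u_j\rangle\ge\frac15$. So a query that is not lucky has $\rho>3\delta$ or $t<3i+\frac54$.

Simulate the $i$-th answer using only the part of the curve with $t\le3i+2$. This part depends on $u_1,\dots,u_{3i+3}$; answer zero if these vectors violate the inner-product bound. Outside the exceptional event, the simulation is exact until the first lucky query.

In the simulation, the $i$-th query is independent of all $u_j$ with $j>3i$. Hoeffding's inequality bounds the probability of a lucky query among the first $J/4$ by $J^2e^{-d/200}$. Without one, no such query reaches $t>J-3$ inside the tube. ∎

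**Lemma C.2.** *There are absolute constants $C_0$ and $\eta\in(0,1)$ with the following property. For every large $d$, there is a random smooth function $b$, in dimension $O(d^2)$, with $0\le b\le C_0$ and $\|\nabla b\|,\|\nabla^2b\|\le C_0$. For*

$$h(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+b(x,y),$$

*an algorithm making at most $e^{cd}$ queries to $(b,\nabla b)$ finds a point with $\|\nabla h\|\le\eta$ with probability at most $e^{-cd}$.*

*Proof.* We build *cells* whose output copies a binary input at approximate stationary points. The cells then encode the equation $p=T(p)$.

**Step I. Construction.** Put $k=\lceil12/\delta\rceil$, and let $m$ be a large constant integer. A cell is a pair $a=(j,l)\in[d]\times[k]$. It owns variables $p_{ai},r_{ai}\in\mathbb R^d$ for the integers $|i|\le m$.

Let $\sigma$ be smooth, radial and nondecreasing in the radius. It equals $\frac12\|r\|^2$ for $\|r\|\le1$ and is constant for $\|r\|\ge2$. Define the outputs $o_a$ and the point $\bar p$ they encode by

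$$S_a=\sum_i\sigma(r_{ai}),\qquad o_a=\chi(4S_a/\delta^2-1),\qquad \bar p_j=\frac1{\sqrt d}\Big(\frac6k\sum_lo_{jl}-3\Big).$$

Define the inputs $s_a$ by

$$\tau_j=\frac{\sqrt d\,T_j(\bar p)+3}6\in[0,1],\qquad s_{jl}=\chi(k\tau_j-l+1).$$

Finally, set

$$H_a=\sum_i\langle T(p_{ai}),\nabla\sigma(r_{ai})\rangle,\qquad \tilde b=\sum_{a,i}i\,\sigma(r_{ai})-\sum_as_aH_a,\qquad \tilde h=\sum_{a,i}\langle p_{ai},r_{ai}\rangle+\tilde b .$$

**Step II. Smoothness.** Regard $\bar p$, $\tau$ and $s$ as functions of $S$. By property 2 of Lemma C.1,

$$|\partial s_{a'}/\partial S_a|\le C/d, \tag{11}$$

with $C$ independent of $m$. For a unit direction $v$, both $\|D\bar p[v]\|$ and $\|D^2\bar p[v,v]\|_1$ are at most $C/\sqrt d$. Moreover,

$$D^2\tau[v,v]=\tfrac{\sqrt d}6\big(D^2T[D\bar p[v],D\bar p[v]]+DT\,D^2\bar p[v,v]\big).$$

The first term has $\ell_1$ norm at most $C$ by property 1 and $\|\cdot\|_1\le\sqrt d\|\cdot\|$. The second does by property 2. Since also $\|D\tau[v]\|\le C$, we get $\sum_a|D^2s_a[v,v]|\le C$.

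Each $S_a$ and $H_a$ depends only on its own cell and has bounded values and first two derivatives. Once $m$ is fixed, the chain and product rules give

$$|\tilde b|\le Cd,\qquad\|\nabla\tilde b\|\le C\sqrt d,\qquad\|\nabla^2\tilde b\|\le C. \tag{12}$$

**Step III. Bounding the feedback.** Put $A_a=\sum_{a'}H_{a'}\,\partial s_{a'}/\partial S_a$. Then

$$\nabla_{p_{ai}}\tilde h=r_{ai}-s_aDT(p_{ai})^\top\nabla\sigma(r_{ai}), \tag{13}$$

$$\nabla_{r_{ai}}\tilde h=p_{ai}-s_a\nabla^2\sigma(r_{ai})T(p_{ai})+(i-A_a)\nabla\sigma(r_{ai}). \tag{14}$$

Suppose $\|\nabla\tilde h\|\le\eta\sqrt d$. Call a cell *quiet* if its block of the gradient has norm less than $\delta/2$. At most $4\eta^2d/\delta^2$ cells are not quiet.

If $T(p_{ai})\ne0$, then $\|p_{ai}\|\le2$. In a quiet cell, (14) then gives $|i-A_a|\,\|\nabla\sigma(r_{ai})\|\le C$. Consequently,

$$|H_a|\le C\sum_{|i|\le m}\min\{1,|i-A_a|^{-1}\}\le C\log m .$$

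Every cell has $|H_a|\le Cm$. By (11), $|A_a|\le C(\log m+m\eta^2)$ for all $a$, with $C$ independent of $m$ and $\eta$. Choose $m$ large and $\eta\le\delta^2/24$ small, so that $|A_a|\le m$.

**Step IV. Decoding.** Suppose also that $\|p_{ai}-T(p_{ai})\|\ge\delta$ for all $a,i$. Consider a quiet cell.

- If $s_a=0$, then (13) gives $S_a\le\delta^2/8$, so $o_a=0$.
- If $s_a=1$, choose $i$ with $|i-A_a|\le\frac12$. If $\|r_{ai}\|\le\delta$, then (14) equals $p_{ai}-T(p_{ai})+(i-A_a)r_{ai}$. Its norm is at least $\delta/2$, which is impossible in a quiet cell. Thus $S_a\ge\delta^2/2$, and $o_a=1$.

If all cells with first index $j$ are quiet, it follows that $\lfloor k\tau_j\rfloor\le\sum_lo_{jl}\le\lceil k\tau_j\rceil$. Then $|\bar p_j-T_j(\bar p)|\le6/(k\sqrt d)$. For any other $j$, this difference is at most $6/\sqrt d$. Therefore

$$\|\bar p-T(\bar p)\|^2\le36/k^2+144\eta^2/\delta^2<\delta^2 .$$

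So whenever $\|\nabla\tilde h\|\le\eta\sqrt d$, one of the $O(d)$ points $p_{ai},\bar p$ solves the problem of Lemma C.1. One query to $\tilde b$ costs $O(d)$ queries to $T$.

To finish, replace $\tilde h(\cdot)$ by $\tilde h(\sqrt d\,\cdot)/d$. Use the orthogonal coordinates $x=(p+r)/\sqrt2$ and $y=(p-r)/\sqrt2$, and add a constant to make $b\ge0$. The bounds on $b$ follow from (12). ∎

## D. Appendix: Lower Bounds under Uniform Heterogeneity

It suffices to construct instances with constants $(\ell',\mu',\zeta')$ and $\ell'/\mu'\le\kappa$. Replacing each $f_n(\cdot)$ by $Af_n(B\,\cdot)$, where $AB=\zeta/\zeta'$ and $AB^2=\ell/\ell'$, gives the prescribed constants. It multiplies all gradients by $\zeta/\zeta'$.

Each instance below is a quadratic plus a perturbation with bounded value and gradient. In each case the maximum in (1) is attained, and $\Delta$ and $D_0$ are bounded independently of $d$.

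### D.1. Useful Lemma

**Lemma D.1.** *Let $Q(x,y)$ be quadratic with $\nabla^2_{yy}Q=-I$. Let $b\ge0$ be smooth, with value and first two derivatives bounded by an absolute constant. For a scalar $\omega$, put*

$$F(x,y,\omega)=Q(x,y)+\chi(2-|\omega|)\,b(x,y)-\tfrac12\omega^2 .$$

*Then $|\partial_\omega F|\ge|\omega|$ and $\max_\omega F=Q+b$. For a large absolute constant $R$, both $F\pm R\omega$ are $\frac14$-PL in $(y,\omega)$ and have unique maximizers.*

*Proof.* The first two claims hold because $b\ge0$ and the cutoff is nonincreasing in $|\omega|$.

Fix $x$, and take gradients in $(y,\omega)$. The function $Q_\pm=Q-\frac12\omega^2\pm R\omega$ attains its maximum $Q^*$ at a point with $\omega=\pm R$, and $Q^*-Q_\pm=\frac12\|\nabla Q_\pm\|^2$. It differs from $F\pm R\omega$ only when $|\omega|\le2$, where $\|\nabla Q_\pm\|\ge R-2$.

For large $R$, the perturbation therefore changes neither the maximum nor the maximizer. It also changes the gradient by at most half its norm. Hence

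$$\|\nabla(F\pm R\omega)\|^2\ge\tfrac12(Q^*-Q_\pm)\ge\tfrac12\big(Q^*-(F\pm R\omega)\big). \qquad ∎$$

### D.2. Proof of Theorem 3.10

**Part (a).** Apply Lemma D.1 with $Q=\langle x,y\rangle-\frac12\|y\|^2$ and $b=4\chi(1-4\|y-u\|^2)$, where $u$ is a uniformly random unit vector in $\mathbb R^d$. For $s\in(0,1]$, define two workers with dual variable $(y,w)$:

$$f_\pm=F(x/s,sy,sw)\pm Rsw .$$

Since $b$ does not depend on $x$, they have $\ell'=C$, $\mu'=s^2/4$ and $\zeta'=Rs$. Take $s^2=4\ell'/\kappa$.

The primal function is $M(x/s)$, where $M=\max_y(Q+b)$ is convex. Testing $y=x$ and $y=u$ gives

$$M(x)\ge\max\{\tfrac12\|x\|^2,\ \langle x,u\rangle+\tfrac72\}.$$

Since $\langle y,u\rangle\ge\frac12$ on the support of $b$, we also have $M(-2u)\le3$. By convexity, every subgradient of $M$ at $x$ has norm at least $(M(x)-3)/(\|x\|+2)$. This is at least $1/20$ unless $\|x\|\le3$ and $\langle x,u\rangle<-\frac14$.

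A query meets the support of $b$ only if $\langle y,u\rangle>\|y\|/2$. By Lemma B.1, accuracy $1/(21s)$ is intractable. This accuracy equals $\zeta'/(21Rs^2)=c\kappa\zeta'$.

**Part (b).** Apply Lemma D.1 with $Q=\frac12\|x\|^2-\frac12\|y\|^2$ and with $b$ from Lemma C.2. Add a scalar primal variable $x_0$ and a scalar dual variable $w$, and set

$$f_\pm=F(x,y,x_0+sw)\pm Rsw .$$

Again $\ell'=C$, $\mu'=s^2/4$ and $\zeta'=Rs$, and we take $s^2=4\ell'/\kappa$.

Since $\partial_{x_0}f=\partial_\omega F$, the condition $\|\nabla f\|\le\eta$ forces $|\omega|<1$. The cutoff then equals one, so $\|\nabla h(x,y)\|\le\eta$. By Lemma C.2, finding an $(\eta/2,\eta/2)$-stationary pair is intractable. Here $\eta/2=c\sqrt\kappa\,\zeta'$.

**Part (c).** Let $b$ again come from Lemma C.2. Add a primal variable $v\in\mathbb R^N$ and a dual variable $w\in\mathbb R^N$, and let $e_n$ be the standard basis vectors. For $1\le M\le N$, put $\nu=\Lambda/\sqrt M$, with an absolute constant $\Lambda\ge1$ chosen below. Define

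$$\alpha_n=\chi(8\|v-e_n\|-1),\qquad\beta_n=\chi(8\|w-e_n\|-1),$$

$$f_n=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\alpha_n\beta_nb+C_0(\alpha_n-\beta_n)+\tfrac\nu2\|v-e_n\|^2-\tfrac\nu2\|w-e_n\|^2 .$$

The balls of radius $\frac14$ around the $e_n$ are disjoint. So at any point, $\alpha_n\beta_n\ne1$ for at most two workers.

*Stationary points.* We claim that $\|\nabla f\|\le\eta/2$ implies $\|\nabla h(x,y)\|\le\eta$. We always have $\|\nabla_{x,y}f-\nabla h\|\le2C_0/N$. This proves the claim for $N\ge N_0:=4C_0/\eta$.

Let $N<N_0$, and put $\bar e=\frac1N\sum_ne_n$. If some $\beta_n<1$, then $\|w-\bar e\|\ge\sqrt{1/2}-\frac14>0.4$. Hence

$$\|\nabla_wf\|\ge0.4\,\Lambda/\sqrt{N_0}-C,$$

with $C$ independent of $\Lambda$. Choose $\Lambda$ so that this exceeds one. The same argument applies to $\alpha_n$ and $v$. Thus $\|\nabla f\|\le\eta/2$ forces all cutoffs to equal one, and then $\nabla_{x,y}f=\nabla h$.

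*The PL condition.* Put $r=\|w-e_n\|$. The dual maximum of $f_n$ is at $(y,w)=(0,e_n)$, and

$$\mathcal L_n-f_n=\tfrac12\|y\|^2+\beta_n(C_0-\alpha_nb)+\tfrac\nu2r^2 .$$

The radial derivative in $w$ shows that $\|\nabla_wf_n\|\ge\nu r$. Also $\|y\|\le\|\nabla_yf_n\|+C_0\beta_n$ and $\beta_n^2\le\beta_n\le64r^2$. Consequently,

$$\mathcal L_n-f_n\le\|\nabla_yf_n\|^2+Cr^2\le CM\|\nabla_{y,w}f_n\|^2 .$$

The primal inequality is symmetric. Since $\ell'=C$, the condition number is at most $C_1M$ for an absolute $C_1$. Take $M=\min\{N,\kappa/C_1\}$.

*Heterogeneity.* Compare $\nabla f_n$ with the gradient of the common function $h+\frac\nu2\|v\|^2-\frac\nu2\|w\|^2$. The difference has norm at most $\sqrt2\,\nu$, plus an additional $C$ for at most two workers. The variance is at most the mean squared distance to any common vector. Assumption 3.4 therefore holds with $\zeta'=C/\sqrt M$.

By Lemma C.2 and the claim above, finding an $(\eta/4,\eta/4)$-stationary pair is intractable. Since $\eta/4\ge c\zeta'\sqrt{\min\{N,\kappa\}}$, the proof is complete. ∎
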